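# Knots, zeros and the cost of particle filters with precise observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particle filters degrade when observations are precise and the transition noise reaches only part of the state. Look-ahead is the usual remedy, and repeated adapted knots provide it in an ideal form. We determine how much look-ahead is needed and what less of it costs. Our main results concern non-linear, non-Gaussian models whose sensor and noise-free dynamics are linear, with data drawn from the model. We assume controllability, no zeros on the unit circle, and smooth densities with bounded moments of the states, noise and scores. No forgetting is assumed. We give an explicit number of particles, determined by the delays and unstable zeros of the system, below whose order every properly weighted particle method with a given look-ahead fails. Adapted knots attain this number up to a polynomial factor in the horizon, uniformly in the noise level and the look-ahead. So does an explicit filter that requires no integration. Consequently, a fixed look-ahead allows a cost that is polynomial in the horizon and free of the noise level if and only if the system is minimum phase and the look-ahead covers its longest delay. For real-analytic models with full-rank dynamics, Gaussian observation noise and a fixed horizon, we find the exact noise exponent of the cost and show that it vanishes once the look-ahead reaches the state dimension.

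*Keywords:* Particle filters, knots, look-ahead, low observation noise, minimum phase systems

## 1 Introduction

Sequential Monte Carlo (SMC) algorithms estimate the likelihood and smoothing distribution of a state-space model by propagating and reweighting a population of simulated states. They work poorly when the data are very informative, because few simulated states agree with a precise observation. The difficulty is greatest when the transition noise is degenerate, since a single transition cannot then correct the state. Precise observations and degenerate transitions arise in macroeconomics (Herbst and Schorfheide, 2019), geophysics (Morzfeld and Chorin, 2012) and discretised hypoelliptic diffusions (Ditlevsen and Samson, 2019).

The usual response is to use observations earlier. The locally optimal proposal and the fully adapted filter condition each move on the current observation (Pitt and Shephard, 1999; Doucet et al., 2000). Block sampling, look-ahead and twisting also use later ones (Doucet et al., 2006; Lin et al., 2013; Guarniero et al., 2017). Bon and Lee (2025) introduced knots, a class of transformations that never increase the asymptotic variance. They proved that adapted knotsets are the best knotsets, also under repetition. Each repetition adds one observation of look-ahead. Their ordering leaves open how many knotsets a model needs, how much each one saves, and whether a different algorithm could do better with the same information.

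Quantitative results for precise observations are more limited. Snyder et al. (2015) and Agapiou et al. (2017) analyse one importance sampling step, chiefly in linear Gaussian models. Zhumekenov et al. (2026) construct filters for linear sensors whose errors have a limit as the observation noise vanishes. Error bounds that grow linearly with the horizon rest on mixing or drift conditions, with constants that depend on the potentials (Cérou et al., 2011; Whiteley, 2013). In a different setting, Golowich et al. (2026) prove a worst-case lower bound, nearly logarithmic in the horizon, for particle methods without look-ahead.

This paper answers the three questions for models of the form
$$X_t=AX_{t-1}+BU_t,\qquad Y_t=HX_t+\varepsilon V_t,$$
where the law of $U_t$ may depend non-linearly on $X_{t-1}$. We assume controllability, no zeros on the unit circle, and smoothness and moment conditions, and we average errors over data from the model. With horizon $n$ and look-ahead $m$, the critical number of particles is
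$$N_\ast\asymp\varepsilon^{-\sum_i(r_i-m)_+}\prod_{|z_j|>1}\frac{|z_j|^{-m}+\varepsilon}{|z_j|^{-n}+\varepsilon}.\tag{1}$$
Here the $r_i$ are the delays and the $z_j$ the zeros of $(A,B,H)$, and the product is written for simple zeros. With $o(N_\ast)$ particles, the likelihood estimate of every properly weighted method with look-ahead $m$ collapses. Adapted knots succeed with $N_\ast$ particles times a power of $n$, and this power is close to one when enough moments are finite. A twisted filter with closed-form proposals does the same with a power close to two.

The two factors in (1) behave differently. The first disappears after a bounded number of knotsets. The second can force a look-ahead of order $\log(1/\varepsilon)$, even when every individual weighting step is well behaved. For real-analytic models, with non-linear sensors and non-linear degeneracy, we obtain the counterpart of the first factor at a fixed horizon.

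The roles of delays and zeros are classical in control theory. They govern delayed and non-causal inversion (Sain and Massey, 1969; Devasia et al., 1996) and the limiting accuracy of the Kalman filter (Kwakernaak and Sivan, 1972). We show that they also govern Monte Carlo cost. Our passage from density ratios to sample sizes adapts the truncation argument of Chatterjee and Diaconis (2018) for importance sampling.

Section 2 reviews particle filters and knots. Section 3 introduces the models and the number $N_\ast$. Section 4 gives the upper bound for adapted knots, and Section 5 the lower bound and its consequences. Section 6 constructs the tractable filter, Section 7 treats analytic models, and Section 8 gives examples. All proofs are in the appendices.

## 2 Background

### 2.1 Notation

We write $[i:j]=\{i,\dots,j\}$ and $x_{i:j}=(x_i,\dots,x_j)$, which is empty if $j<i$. For a Markov kernel $K$ and a positive function $G$, the twisted kernel is $K^G(x,\mathrm dx')=K(x,\mathrm dx')G(x')/K(G)(x)$. The letter $p$ denotes densities under the state-space model, and identities between densities hold almost everywhere. Unless stated otherwise, $\mathbb P$ and $\mathbb E$ average over the states, the observations and the algorithm.

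Positive constants $c$ and $C$ may change from line to line. Outside Section 7 and its proofs, they depend only on $(A,B,H)$ and on the numbers $\nu$ and $L$ in Assumption 3.2. In particular, they do not depend on $\varepsilon$, $m$, $n$, $N$ or any time index. We write $x\asymp y$ if $cy\le x\le Cy$.

A non-negative random variable $\Xi$ is of class $\mathcal T(b)$ if $\mathbb P(\Xi\ge x)\le Cx^{-1/b}$ for all $x>0$. These classes increase with $b$. Splitting $x=x^{b/(b+b')}x^{b'/(b+b')}$ shows that, whatever their dependence,
$$\Xi\in\mathcal T(b),\ \ \Xi'\in\mathcal T(b')\quad\Longrightarrow\quad\Xi\,\Xi'\in\mathcal T(b+b').\tag{2}$$

### 2.2 Feynman–Kac models and particle filters

A Feynman–Kac model $(M_{0:n},G_{0:n})$ has an initial law $M_0$, Markov kernels $M_{1:n}$ and positive potentials $G_{0:n}$, which may depend on the path. Its predictive and updated path measures are
$$\gamma_t(\mathrm dx_{0:t})=M_0(\mathrm dx_0)\prod_{j=1}^tG_{j-1}(x_{0:j-1})M_j(x_{j-1},\mathrm dx_j),\qquad\hat\gamma_t=G_t\cdot\gamma_t,$$
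with normalised versions $\eta_t$ and $\hat\eta_t$.

The particle filter draws $N$ independent states from $M_0$. At each later time it selects $N$ paths independently, with probabilities proportional to $G_{t-1}$, and extends them using $M_t$. Let $\eta_t^N$ be the empirical measure of the paths, and put
$$\gamma_t^N=\eta_t^N\prod_{j<t}\eta_j^N(G_j),\qquad\hat\gamma_t^N=G_t\cdot\gamma_t^N.$$
We use two standard facts (Del Moral, 2004, Section 7.4). First, $\gamma_t^N$ is unbiased for $\gamma_t$. Second, the conditional mean of $\hat\gamma_n^N(\varphi)$ given the particles up to time $t$ is the $\gamma_t^N$-integral of the density, with respect to $\gamma_t$, of the marginal of $\varphi\cdot\hat\gamma_n$ on $x_{0:t}$.

Consider a state-space model with states $X_{0:n}$ and observations $Y_{1:n}$. Let $Z=p(Y_{1:n})$ be the likelihood and $\pi$ the law of $X_{0:n}$ given $Y_{1:n}$. We call a Feynman–Kac model *exact* if $\hat\gamma_n=Z\pi$. The error of its particle filter is
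$$\mathcal E=\sup_\varphi\,\mathbb E\left|\hat\gamma_n^N(\varphi)/Z-\pi(\varphi)\right|,$$
where $\varphi$ ranges over $[0,1]$-valued functions of the path and the data. The likelihood estimate $\hat Z=\hat\gamma_n^N(1)$ satisfies $\mathbb E|\hat Z/Z-1|\le\mathcal E$. The self-normalised estimate of $\pi(\varphi)$ has mean absolute error at most $2\mathcal E$.

### 2.3 Knots and look-ahead

A knot at time $t$ is a factorisation $M_t=RK$. It replaces $(M_t,G_t,M_{t+1})$ by $(R,K(G_t),K^{G_t}M_{t+1})$, and it is adapted if $K=M_t$. Tying adapted knots at all times, including the last, makes the initial stage deterministic. If we drop that stage and treat the final twisted move as a stage of its own, the operation becomes
$$M_t\mapsto M_t^{G_t},\qquad G_t\mapsto M_{t+1}(G_{t+1})\quad(t<n),\qquad G_n\mapsto1,\tag{3}$$
with the constant $M_0(G_0)$ absorbed into the new $G_0$ (Bon and Lee, 2025, Sections 6.5 and 7.1). By Bayes' rule, $m+1$ applications of (3) to the bootstrap model give the following exact model.

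**Definition 2.1 (Knot-model with look-ahead $m$).** For $m\in[0:n]$, let $s(t)=\min(t+m,n)$. The model $\mathcal M^{(m)}$ has
$$M_0=\mathbb P(X_0\in\cdot\mid y_{1:m}),\qquad M_t(x,\cdot)=\mathbb P(X_t\in\cdot\mid X_{t-1}=x,\,y_{t:s(t)}).$$
Its potentials are $G_t(x)=p(y_{t+m+1}\mid X_t=x,\,y_{t+1:t+m})$ for $t<n-m$ and $G_t=1$ otherwise, with the constant $p(y_{1:m})$ absorbed into $G_0$.

In this model $\eta_t$ is the law of $X_{0:t}$ given $Y_{1:s(t)}$. The case $m=0$ is the fully adapted filter.

## 3 Models with precise observations

### 3.1 Assumptions

Let $X_t\in\mathbb R^d$, $U_t\in\mathbb R^k$ and $Y_t\in\mathbb R^l$. For $\varepsilon\in(0,1]$ and $t\ge1$, let
$$X_t=AX_{t-1}+BU_t,\qquad Y_t=HX_t+\varepsilon V_t,\tag{4}$$
where $B$ has full column rank. The initial state has density $q_0$. Given the past, $U_t$ has density $q_t(X_{t-1},\cdot)$. The $V_t$ are independent of each other and of the states, and have density $g$. None of these densities depends on $\varepsilon$.

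**Definition 3.1 (Zeros).** A number $z\in\mathbb C$ is a zero if the rank of the system matrix
$$\begin{pmatrix}zI-A&B\\H&0\end{pmatrix}$$
is less than its maximum over $\mathbb C$. A zero is unstable if $|z|>1$. The system is minimum phase if all zeros satisfy $|z|<1$.

**Assumption 3.2.**

1. The pair $(A,B)$ is controllable, that is, $(B,AB,\dots,A^{d-1}B)$ has rank $d$.
2. No zero has modulus one.
3. The functions $q_0$, $q_t$ and $g$ are positive and continuously differentiable. For some $\nu\in[1,\infty)$ and $L<\infty$, and for all $t$, the $L^\nu$ norms of
$$X_t,\quad V_t,\quad\nabla\log q_0(X_0),\quad\nabla\log q_t(X_{t-1},U_t),\quad\nabla\log g(V_t)$$
are at most $L$. The gradient of $q_t$ is taken in both arguments.

Throughout Sections 3–6, Assumption 3.2 holds and $n\ge\max(d,m)$. The signal need not be stationary or mixing.

### 3.2 Delays and the critical number of particles

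Call a sequence $x_{0:s}$ a *path* if $x_j-Ax_{j-1}$ lies in the range of $B$ for all $j\in[1:s]$. Call it a *silent path* if also $Hx_j=0$ for all $j\in[1:s]$. Let $B^\perp$ be a $(d-k)\times d$ matrix whose kernel is the range of $B$. Every path satisfies
$$Ex_j-Fx_{j-1}=\begin{pmatrix}0\\Hx_j\end{pmatrix},\qquad E=\begin{pmatrix}B^\perp\\H\end{pmatrix},\quad F=\begin{pmatrix}B^\perp A\\0\end{pmatrix},\tag{5}$$
and the silent paths are exactly the solutions of $Ex_j=Fx_{j-1}$.

Kronecker's theorem (Gantmacher, 1959, Chapter XII) gives real invertible changes of the state coordinates and of the equations that split (5) into separate blocks of the five types below. We use these state coordinates from now on. In the table, $\xi_j$ is the part of $x_j$ in one block and $b_j$ is a fixed linear function of $Hx_j$. The last column defines a block-diagonal matrix $D_{t,s}$ for $0\le t\le s$.

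| Block | Recursion for $j\in[1:s]$ | Block of $D_{t,s}$ |
|---|---|---|
| Stable | $\xi_j=J_-\xi_{j-1}+b_j$ | $J_-^{\,t}$ |
| Unstable | $\xi_j=J_+\xi_{j-1}+b_j$ | $J_+^{\,t-s}$ |
| Nilpotent, size $r$ | $J_\infty\xi_j=\xi_{j-1}+b_j$ | $J_\infty^{\,s-t}$ |
| Wide, size $r+1$ | $\xi_j^{i+1}=\xi_{j-1}^i+b_j^i$ for $i\in[1:r]$ | $I$ |
| Tall, size $r$ | $\xi_j^{i+1}=\xi_{j-1}^i+b_j^i$ for $i\in[0:r]$, with $\xi^0=\xi^{r+1}=0$ | Projection on coordinates $t<i\le r-(s-t)$ |

The spectrum of $J_-$ lies inside the unit circle, that of $J_+$ lies outside it, and $J_\infty$ is a nilpotent Jordan block. For $z\ne0$ the system matrix has rank $k+\operatorname{rank}(zE-F)$. Hence Assumption 3.2 excludes blocks with eigenvalues of modulus one, and the eigenvalues $z_1,\dots,z_{d_+}$ of $J_+$ are the unstable zeros, counted with multiplicity.

**Definition 3.3 (Delays and critical number).** The delays $r_i$ are the sizes of the nilpotent and tall blocks. Let $m_0$ be the largest delay, or zero if there is none, and let $\kappa_m=\sum_i(r_i-m)_+$. The critical number of particles is
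$$N_\ast(\varepsilon,m,n)=\varepsilon^{-\kappa_m}\frac{\operatorname{vol}(m)}{\operatorname{vol}(n)},\qquad\operatorname{vol}(j)=\det\left\{J_+^{-j}(J_+^{-j})^\top+\varepsilon^2I\right\}^{1/2},$$
with $\operatorname{vol}=1$ if there is no unstable zero.

By the Jordan form, the singular values of $J_+^{-j}$ agree with the numbers $|z_i|^{-j}$ up to factors polynomial in $j+1$. These factors are bounded if $J_+$ is diagonalisable, which gives (1).

### 3.3 The scale of the conditional distributions

The uncertainty in $X_t$ given $Y_{1:s}$ will be described by $S_{t,s}$, where
$$S_{t,s}=(D_{t,s}D_{t,s}^\top+\varepsilon^2I)^{1/2},\qquad\Delta_t=\frac{\det S_{t,s(t)}}{\det S_{t,n}}.$$
Thus $\Delta_t$ measures how much the plausible region for $X_t$ shrinks after that state has been sampled.

**Proposition 3.4 (Geometry of paths).** Let $0\le t\le s$.

1. There are matrices $\Theta_{1:s}$, depending on $t$ and $s$, with $\sum_j\|\Theta_j\|\le C$, such that every path satisfies $x_t=D_{t,s}\xi+\sum_j\Theta_jHx_j$ for some $\xi$ with $|\xi|\le|x_0|+|x_t|+|x_s|$.
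2. For every unit vector $v$ there is a path with $x_t=S_{t,s}v$, $\sum_{j=0}^s|x_j|\le C$ and $\sum_{j=1}^s|Hx_j|\le C\varepsilon$.
3. We have $\Delta_0\asymp N_\ast$, and $\Delta_t\le CN_\ast$ for all $t\le n$. If the system matrix has full row rank for some $z$, then $\Delta_t\asymp N_\ast(\varepsilon,m,n-t)$ for all $t\le n-\max(d,m)$.
4. If $\mathcal V_j$ is the space of initial states of silent paths $x_{0:j}$, then $\kappa_m=\dim\mathcal V_m-\dim\mathcal V_d$.

Part 1 provides a linear estimate $\hat x_{t,s}=\sum_j\Theta_jY_j$ of $X_t$. For $t\ge1$, the corresponding scale and estimate for $U_t$ are given by
$$T_{t,s}=(B^\top S_{t,s}^{-2}B)^{1/2},\qquad\hat u_{t,s}(x)=T_{t,s}^{-2}B^\top S_{t,s}^{-2}(\hat x_{t,s}-Ax).$$
Define the standardised errors, and their conditional densities evaluated at the truth, by
$$\begin{aligned}e_{t,s}&=S_{t,s}^{-1}(X_t-\hat x_{t,s}),&\rho_{t,s}&=p(X_t\mid Y_{1:s})\det S_{t,s},\\e'_{t,s}&=T_{t,s}\{U_t-\hat u_{t,s}(X_{t-1})\},&\rho'_{t,s}&=p(U_t\mid X_{t-1},Y_{1:s})/\det T_{t,s}.\end{aligned}$$

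**Proposition 3.5 (Conditional densities).** The $L^\nu$ norms of $e_{t,s}$ and $e'_{t,s}$ are at most $C$. The variables $\rho_{t,s}$ and $\rho'_{t,s}$ are of class $\mathcal T(d/\nu)$, and their reciprocals are of class $\mathcal T(1+d/\nu)$.

The non-linearity therefore changes the height of these densities only by a factor that is tight, uniformly in $t$, $s$ and $\varepsilon$. Set $a=1+2d/\nu$. By (2),
$$\Lambda_t:=\frac{p(X_t\mid Y_{1:n})}{p(X_t\mid Y_{1:s(t)})}=\Delta_t\,\frac{\rho_{t,n}}{\rho_{t,s(t)}}\qquad\text{satisfies}\qquad\frac{\Lambda_t}{\Delta_t},\ \frac{\Delta_t}{\Lambda_t}\in\mathcal T(a).\tag{6}$$

## 4 The number of particles with adapted knots

Our first main result is a non-asymptotic error bound for the knot-models.

**Theorem 4.1 (Sufficient number of particles).** Under Assumption 3.2, the particle filter for $\mathcal M^{(m)}$ satisfies
$$\mathcal E\le C\left(\frac{n^aN_\ast}{N}\right)^{1/(a+3)},\qquad a=1+\frac{2d}{\nu},$$
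for all $\varepsilon\in(0,1]$, $m\ge0$, $n\ge\max(d,m)$ and $N\ge1$.

A constant multiple of $n^aN_\ast$ particles thus achieves any fixed accuracy. If Assumption 3.2 holds for every $\nu$, the power of $n$ can be taken arbitrarily close to one. The potentials may be unbounded, and the asymptotic variance is not assumed to be finite.

## 5 Optimality of adapted knots

We now compare adapted knots with other algorithms that use the same information. The following definition records only that a method holds $N$ properly weighted values of $X_t$ before it sees $Y_{t+m+1}$, and continues from them without bias.

**Definition 5.1 (Particle method with look-ahead $m$).** An $N$-particle method with look-ahead $m$ produces an estimate $\hat Z\ge0$ and, for each $t\in[0:n-m]$, a non-negative random measure $\Gamma_t$ on $\mathbb R^d$ with at most $N$ atoms. With $s=t+m$, these satisfy:

1. $\Gamma_t$ is a function of $Y_{1:s}$ and of randomness independent of the states and observations.
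2. $\mathbb E\{\Gamma_t(\cdot)\mid Y_{1:n}\}=p(Y_{1:s})\,\mathbb P(X_t\in\cdot\mid Y_{1:s})$.
3. $\mathbb E(\hat Z\mid\Gamma_t,Y_{1:n})=\int\Gamma_t(\mathrm dx)\,p(Y_{s+1:n}\mid X_t=x,\,Y_{t+1:s})$.

The particle filter for an exact model qualifies whenever $M_{0:t}$ and $G_{0:t-1}$ use only $y_{1:t+m}$ for every $t$. To obtain $\Gamma_t$, reweight $\gamma_t^N$ by the density of $p(y_{1:s})\mathbb P(X_{0:t}\in\cdot\mid y_{1:s})$ with respect to $\gamma_t$, and project on the last state. Conditions 2 and 3 are then the two facts in Section 2.2. This allows arbitrary proposals, auxiliary weights and twisting functions. Both facts also hold for other unbiased resampling schemes.

**Theorem 5.2 (Necessary number of particles).** Suppose Assumption 3.2 holds, and let $t\in[0:n-m]$.

1. Every $N$-particle method with look-ahead $m$ satisfies
$$\mathbb E\min(1,\hat Z/Z)\le C\,(N/\Delta_t)^{1/(a+1)}.$$
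2. Let $x^1,\dots,x^N$ be any points computed from $Y_{1:t+m}$ and independent randomness. For every $r>0$,
$$\mathbb P\left\{\min_i|S_{t,n}^{-1}(x^i-X_t)|\le r\right\}\le C\,(r^dN/\Delta_t)^{\nu/(\nu+d)}.$$

For $t=0$, both bounds hold with $N_\ast$ in place of $\Delta_t$.

If $N=o(N_\ast)$, Part 1 shows that $\hat Z/Z\to0$ in probability. Part 2 needs no unbiasedness: all $N$ points miss the true state on the scale of the smoothing distribution. When the system matrix has full row rank, Proposition 3.4 shows that the obstruction recurs throughout the record and is not an effect of the initial law.

Call a method *accurate* if $\mathbb E|\hat Z/Z-1|\le1/2$. Let $N_{\min}(\varepsilon,m,n)$ be the least $N$ for which some $N$-particle method with look-ahead $m$ is accurate. Theorems 4.1 and 5.2 give
$$cN_\ast\le N_{\min}\le Cn^aN_\ast,\tag{7}$$
and adapted knots achieve the upper bound.

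**Corollary 5.3 (Minimum phase criterion).** Suppose Assumption 3.2 holds, and fix $m$. Then $\sup_{\varepsilon\in(0,1]}N_{\min}(\varepsilon,m,n)$ is bounded by a polynomial in $n$ if and only if the system is minimum phase and $m\ge m_0$. If $m<m_0$ the supremum is infinite. In every case it is at least $c\prod_i|z_i|^{n-m}$, where the product is over the unstable zeros.

When the criterion fails, the cost on long records is a power of the noise level.

**Corollary 5.4 (Exponents on long records).** Suppose Assumption 3.2 holds. Let $\varepsilon\to0$ with $n/\log(1/\varepsilon)\to\infty$ and $\log n=o\{\log(1/\varepsilon)\}$. Then
$$\frac{\log N_{\min}}{\log(1/\varepsilon)}\longrightarrow\begin{cases}\kappa_m+d_+&\text{if $m$ is fixed},\\[2pt]\sum_{i=1}^{d_+}(1-\mu\log|z_i|)_+&\text{if }m/\log(1/\varepsilon)\to\mu\in(0,\infty).\end{cases}$$

In this regime each unstable zero costs a factor $1/\varepsilon$ after any fixed number of knotsets. The exponent first vanishes at look-ahead $\log(1/\varepsilon)/\min_i\log|z_i|$.

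## 6 A tractable filter

The kernels and potentials of $\mathcal M^{(m)}$ are rarely available in closed form. Proposition 3.5 suggests replacing them by heavy-tailed densities with the correct location and scale. Twisting functions built from linear approximations have been used before (Ala-Luhtala et al., 2016). Ours use only the matrices $(A,B,H)$, the noise level and the data.

Let $\mathsf c_j(v)\propto(1+|v|^2)^{-(j+1)/2}$ be the standard Cauchy density on $\mathbb R^j$, and let
$$\chi_{t,s}(x)=\mathsf c_d\{S_{t,s}^{-1}(x-\hat x_{t,s})\}/\det S_{t,s}.$$

**Definition 6.1 (Cauchy-twisted model).** Set $\psi_t=\chi_{t,s(t+1)}$ for $t<n$ and $\psi_n=1$. The initial law has density $\chi_{0,m}$. For $t\ge1$, the kernel draws $u_t$ from the density
$$\tilde q_t(x_{t-1},u)=\mathsf c_k\left[T_{t,s(t)}\{u-\hat u_{t,s(t)}(x_{t-1})\}\right]\det T_{t,s(t)}$$
and sets $x_t=Ax_{t-1}+Bu_t$. The potentials are $G_0=q_0\psi_0/\chi_{0,m}$ and
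$$G_t=\varepsilon^{-l}g\left(\frac{y_t-Hx_t}{\varepsilon}\right)\frac{q_t(x_{t-1},u_t)}{\tilde q_t(x_{t-1},u_t)}\,\frac{\psi_t(x_t)}{\psi_{t-1}(x_{t-1})}.$$

The twisting functions telescope, so the model is exact, and its filter has look-ahead $m$. As in $\mathcal M^{(m)}$, the observation $y_{t+m}$ is used to select $x_{t-1}$ before $x_t$ is drawn. At each step a particle needs one Cauchy draw and one evaluation each of $q_t$ and $g$. The centres require $O(m+1)$ matrix operations per step and are shared by all particles.

**Theorem 6.2 (Attaining the critical number).** Under Assumption 3.2, the particle filter for the Cauchy-twisted model satisfies
$$\mathcal E\le C\left(\frac{n^{a'+1}N_\ast}{N}\right)^{1/(a'+3)},\qquad a'=1+\frac{8d}{\nu},$$
for all $\varepsilon\in(0,1]$, $m\ge0$, $n\ge\max(d,m)$ and $N\ge1$.

This filter therefore achieves the polynomial bound in Corollary 5.3 and the exponents in Corollary 5.4.

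## 7 Analytic models

We now allow the sensor and the noise-free dynamics to be non-linear, and fix the horizon. Consider
$$X_t=f(X_{t-1},U_t),\qquad Y_t=h(X_t)+\varepsilon V_t.\tag{8}$$

**Assumption 7.1.** The maps $f:\mathbb R^{d+k}\to\mathbb R^d$ and $h:\mathbb R^d\to\mathbb R^l$ are real-analytic, and the Jacobian of $f$ has rank $d$ at some point. The variables $X_0$, $U_t$ and $V_t$ are independent. The densities of $X_0$ and $U_t$ are positive and continuous, and the $V_t$ are standard Gaussian.

Consider the Jacobian of the map $(x_0,u_{1:j})\mapsto(h(x_1),\dots,h(x_j))$. Let $\alpha_j$ be its maximal rank, and let $\beta_j$ be the maximal rank of the columns belonging to $u_{1:j}$, with $\alpha_0=\beta_0=0$. By analyticity both ranks are attained almost everywhere, so they can be read from one simulated trajectory. The difference $\alpha_j-\beta_j$ counts the directions of $x_0$ that are locally determined by $j$ noiseless observations. Define
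$$\kappa_m=(\alpha_d-\beta_d)-(\alpha_m-\beta_m).$$
For linear maps $\alpha_j-\beta_j=d-\dim\mathcal V_j$, so this agrees with Definition 3.3.

**Theorem 7.2 (Exact exponent for analytic models).** Suppose Assumption 7.1 holds. Then $0\le\kappa_m\le(d-m)_+$. Fix $m$ and $n\ge\max(d,m)$, and let $\varepsilon\to0$.

1. If $N\varepsilon^{\kappa_m}\to\infty$, the particle filter for $\mathcal M^{(m)}$ has $\mathcal E\to0$.
2. If $N\varepsilon^{\kappa_m}\to0$, every $N$-particle method with look-ahead $m$ has $\hat Z/Z\to0$ in probability.

At a fixed horizon, $d+1$ adapted knotsets thus remove the dependence on the noise level for every such model. Unstable zeros do not affect the exponent here, since their factor in (1) stays bounded as $\varepsilon\to0$ with $n$ fixed.

## 8 Applications and examples

**Example 8.1 (Non-degenerate transitions).** If $B=I$, there are no zeros and $\kappa_0=0$, whatever the matrix $H$. Hence $N_\ast=1$, and the fully adapted filter is accurate with $Cn^a$ particles at every noise level.

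For instance, let $X_t$ equal $f_t(X_{t-1})$ plus Student noise with more than $\nu$ degrees of freedom, and let $V_t$ be Gaussian. Assumption 3.2 holds if the $f_t$ have uniformly bounded continuous derivatives and $|f_t(x)|\le\theta|x|+C$ for some $\theta<1$. This includes the model simulated by Bon and Lee (2025, Section 7.3).

**Example 8.2 (A chain of integrators).** For a fixed step $\delta>0$, let
$$X_t^i=X_{t-1}^i+\delta X_{t-1}^{i+1}\quad(i<d),\qquad X_t^d=X_{t-1}^d+U_t,\qquad Y_t=X_t^1+\varepsilon V_t,$$
with any non-linear forcing that satisfies Part 3 of Assumption 3.2. There are no zeros. The first $d-1$ outputs are independent linear forms in $x_0$, and each later output can be cancelled by an input. Proposition 3.4 gives
$$N_\ast=\varepsilon^{-(d-1-m)_+}.$$
The fully adapted filter needs at least of order $\varepsilon^{-(d-1)}$ particles. Each of the next $d-1$ knotsets saves a factor $1/\varepsilon$, and further knotsets do not change $N_\ast$.

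**Example 8.3 (Deconvolution).** Let $X_t=(U_t,U_{t-1})$ and
$$Y_t=U_t+\theta U_{t-1}+\varepsilon V_t,$$
where the input is a possibly non-linear autoregression and Part 3 of Assumption 3.2 holds. Here $\kappa_0=0$ and the only zero is $-\theta$. If $|\theta|<1$ then $N_\ast=1$. If $|\theta|>1$ then
$$N_\ast\asymp\frac{|\theta|^{-m}+\varepsilon}{|\theta|^{-n}+\varepsilon}.$$

In the second case the fully adapted filter needs at least of order $\min(1/\varepsilon,|\theta|^n)$ particles. A one-step analysis does not reveal this. The normalised weight at the true state is $p(X_t\mid Y_{1:t+1})/p(X_t\mid Y_{1:t})$, which by Proposition 3.5 is tight uniformly in $t$ and $\varepsilon$. The failure accumulates because fitting each observation multiplies a particle's error by $-\theta$, whilst each move adds randomness only of size $\varepsilon$.

The cost is also not determined by the law of the data. For independent standard Gaussian inputs, the signals $2U_t+U_{t-1}$ and $U_t+2U_{t-1}$ give the same likelihood. Their zeros are $-1/2$ and $-2$, so only the first satisfies the criterion of Corollary 5.3.

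## 9 Discussion

For precise observations, the value of a knot can be calculated from the structure of the model. Under Assumption 3.2, delays are removed by finitely many adapted knotsets, whilst unstable zeros call for a look-ahead logarithmic in the precision. No properly weighted method with the same look-ahead saves more than a polynomial factor in the horizon. The delays and zeros can be computed before any particles are simulated, so they give a rule for choosing the look-ahead.

The results have several limits. They average over data from the model and do not cover misspecification. The constants depend on the dimension and on the distance of the zeros from the unit circle. The upper and lower bounds differ by a power of $n$, and we do not claim that the powers of $N$ in the error bounds are sharp. Methods that revise arbitrarily old states, or integrate part of the state out permanently, fall outside Definition 5.1.

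Two extensions remain open. Zeros on the unit circle make the coefficients in Proposition 3.4 non-summable, so the dependence structure of the signal should then matter. For the general model (8) on long records, we expect the positive Lyapunov exponents of the dynamics constrained by the observations to play the role of $\log|z_i|$. We have not proved this.

## References

Agapiou, S., O. Papaspiliopoulos, D. Sanz-Alonso, and A. M. Stuart (2017). Importance sampling: Intrinsic dimension and computational cost. *Statistical Science* 32, 405–431.

Ala-Luhtala, J., N. Whiteley, K. Heine, and R. Piché (2016). An introduction to twisted particle filters and parameter estimation in non-linear state-space models. *IEEE Transactions on Signal Processing* 64, 4875–4890.

Bon, J. J. and A. Lee (2025). Knots and variance ordering of sequential Monte Carlo algorithms. arXiv:2510.01901.

Cérou, F., P. Del Moral, and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman–Kac particle models. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 47, 629–649.

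Chatterjee, S. and P. Diaconis (2018). The sample size required in importance sampling. *Annals of Applied Probability* 28, 1099–1135.

Del Moral, P. (2004). *Feynman–Kac Formulae*. Springer.

Devasia, S., D. Chen, and B. Paden (1996). Nonlinear inversion-based output tracking. *IEEE Transactions on Automatic Control* 41, 930–942.

Ditlevsen, S. and A. Samson (2019). Hypoelliptic diffusions: Filtering and inference from complete and partial observations. *Journal of the Royal Statistical Society B* 81, 361–384.

Doucet, A., M. Briers, and S. Sénécal (2006). Efficient block sampling strategies for sequential Monte Carlo methods. *Journal of Computational and Graphical Statistics* 15, 693–711.

Doucet, A., S. Godsill, and C. Andrieu (2000). On sequential Monte Carlo sampling methods for Bayesian filtering. *Statistics and Computing* 10, 197–208.

Gantmacher, F. R. (1959). *The Theory of Matrices*, Volume 2. Chelsea.

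Golowich, N., F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy (2026). Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887.

Grizzle, J. W. (1993). A linear algebraic framework for the analysis of discrete-time nonlinear systems. *SIAM Journal on Control and Optimization* 31, 1026–1044.

Guarniero, P., A. M. Johansen, and A. Lee (2017). The iterated auxiliary particle filter. *Journal of the American Statistical Association* 112, 1636–1647.

Herbst, E. and F. Schorfheide (2019). Tempered particle filtering. *Journal of Econometrics* 210, 26–44.

Kwakernaak, H. and R. Sivan (1972). The maximally achievable accuracy of linear optimal regulators and linear optimal filters. *IEEE Transactions on Automatic Control* 17, 79–86.

Lin, M., R. Chen, and J. S. Liu (2013). Lookahead strategies for sequential Monte Carlo. *Statistical Science* 28, 69–94.

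Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*. Cambridge University Press.

Morzfeld, M. and A. J. Chorin (2012). Implicit particle filtering for models with partial noise, and an application to geomagnetic data assimilation. *Nonlinear Processes in Geophysics* 19, 365–382.

Nirenberg, L. (1959). On elliptic partial differential equations. *Annali della Scuola Normale Superiore di Pisa* 13, 115–162.

Pitt, M. K. and N. Shephard (1999). Filtering via simulation: Auxiliary particle filters. *Journal of the American Statistical Association* 94, 590–599.

Sain, M. K. and J. L. Massey (1969). Invertibility of linear time-invariant dynamical systems. *IEEE Transactions on Automatic Control* 14, 141–149.

Snyder, C., T. Bengtsson, and M. Morzfeld (2015). Performance bounds for particle filters using the optimal proposal. *Monthly Weather Review* 143, 4750–4761.

Tichavský, P., C. H. Muravchik, and A. Nehorai (1998). Posterior Cramér–Rao bounds for discrete-time nonlinear filtering. *IEEE Transactions on Signal Processing* 46, 1386–1396.

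Whiteley, N. (2013). Stability properties of some particle filters. *Annals of Applied Probability* 23, 2500–2537.

Zhumekenov, A., A. Beskos, D. Crisan, A. Jasra, and N. Kantas (2026). Particle filtering for a class of state-space models with low and degenerate observational noise. arXiv:2601.08411.

## A Proof of main results

### Proposition 3.4

*Proof.* We show for each block that Part 1 holds, and that for every vector $v$ there is a silent path with
$$x_t=D_{t,s}v,\qquad\sum_j|x_j|\le C|v|.\tag{9}$$

Solving the stable recursion forwards, and the unstable and nilpotent recursions backwards, gives respectively
$$\begin{aligned}\xi_t&=J_-^t\xi_0+\sum_{j=1}^tJ_-^{t-j}b_j,\\\xi_t&=J_+^{t-s}\xi_s-\sum_{j=t+1}^sJ_+^{t-j}b_j,\\\xi_t&=J_\infty^{s-t}\xi_s-\sum_{j=t+1}^sJ_\infty^{j-t-1}b_j.\end{aligned}$$
The powers of $J_-$, $J_+^{-1}$ and $J_\infty$ are summable, which gives Part 1 for these blocks. The sequences $j\mapsto J_-^jv$, $J_+^{j-s}v$ and $J_\infty^{s-j}v$ give (9).

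In a wide or tall block, each equation links two consecutive entries $\xi_j^i$ on a diagonal $j-i=\text{constant}$. Each diagonal contains at most $d$ entries.

In a wide block the indicator of any diagonal solves the homogeneous recursion. This gives (9), and Part 1 is trivial because the block of $D_{t,s}$ is $I$.

In a tall block, consider the diagonal through $\xi_t^i$ within the times $[0:s]$. It reaches $\xi^0=0$ if $i\le t$, and it reaches $\xi^{r+1}=0$ if $i>r-(s-t)$. In either case $\xi_t^i$ is a signed sum of at most $r$ entries of $b_{1:s}$. Otherwise the indicator of the diagonal solves the homogeneous recursion. This proves Part 1 and (9).

For Part 2, drop the subscripts and write
$$Sv=D(D^\top S^{-1}v)+\varepsilon(\varepsilon S^{-1}v).$$
Both vectors in parentheses have norm at most one. Use (9) for the first term. By controllability, any vector $w$ can be reached from zero in $d$ steps and returned to zero in $d$ more, using inputs that are fixed linear functions of $w$. Place this excursion so that it passes through $w=\varepsilon^2S^{-1}v$ at time $t$, and restrict it to $[0:s]$. The norms of its states sum to at most $C\varepsilon$. Adding the two paths proves Part 2.

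For Part 3, take $t\le n-m$, so that $s(t)=t+m$. The stable and wide blocks cancel in $\Delta_t$. The unstable block contributes $\operatorname{vol}(m)/\operatorname{vol}(n-t)$. In a nilpotent or tall block, $D_{t,s}D_{t,s}^\top$ is a coordinate projection, of rank $(r-s+t)_+$ or $(r-s)_+$ respectively. Hence $\Delta_t\asymp\varepsilon^{-\iota_t}\operatorname{vol}(m)/\operatorname{vol}(n-t)$, where
$$\iota_t=\sum_{\text{nilpotent}}\{(r-m)_+-(r-n+t)_+\}+\sum_{\text{tall}}\{(r-t-m)_+-(r-n)_+\}\le\kappa_m.$$
Equality holds if $t=0$, since $r\le d\le n$. It also holds if $n-t\ge d$ and there are no tall blocks, which is the case when the system matrix has full row rank.

The powers of $J_+^{-1}$ are bounded, so $\operatorname{vol}(j')\le C\operatorname{vol}(j)$ for $j'\ge j$. This gives $\Delta_t\le CN_\ast$ and $N_\ast\ge c$. The latter covers the times $t>n-m$, for which $\Delta_t=1$.

For Part 4, Part 1 and (9) show that $\mathcal V_j$ is the range of $D_{0,j}$. Its dimension is $d-\sum_i\min(r_i,j)$. ∎

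### Proposition 3.5

*Proof.* Drop the subscripts $t,s$. Since $HX_j=Y_j-\varepsilon V_j$, Part 1 of Proposition 3.4 gives
$$e=S^{-1}D\xi-\varepsilon S^{-1}\sum_j\Theta_jV_j.$$
The matrices $S^{-1}D$ and $\varepsilon S^{-1}$ have norm at most one, so $\|e\|_{L^\nu}\le C$ by Minkowski's inequality. The matrix $O=S^{-1}BT^{-1}$ satisfies $O^\top O=I$, and $e'=O^\top e$. Hence $|e'|\le|e|$.

We next bound the conditional score of $e$, in the manner of posterior Cramér–Rao bounds (Tichavský et al., 1998). Let $P(\omega,y)$ be the joint density of $\omega=(X_0,U_{1:s})$ and $Y_{1:s}$. Fix a unit vector $v$, and take the path $x_{0:s}$ from Part 2 of Proposition 3.4. Its inputs satisfy $|u_j|\le C(|x_{j-1}|+|x_j|)$ because $B$ is injective. The derivative of $\log P$ in the direction $(x_0,u_{1:s})$, with $y$ fixed, is
$$\sigma=x_0\cdot\nabla\log q_0(X_0)+\sum_{j=1}^s(x_{j-1},u_j)\cdot\nabla\log q_j(X_{j-1},U_j)-\frac1\varepsilon\sum_{j=1}^sHx_j\cdot\nabla\log g(V_j).$$
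The two bounds on the path give $\|\sigma\|_{L^\nu}\le C$.

Moving $\omega$ in this direction translates $e$ by $v$. Let $\phi$ be smooth with compact support. The function $\phi(e,y)P$ and its directional derivative are both integrable, so the derivative integrates to zero. That is,
$$\mathbb E\{\partial_v\phi(e,Y_{1:s})\}=-\mathbb E\{\phi(e,Y_{1:s})\,\sigma\}.$$
By Fubini's theorem, the conditional density $\varrho$ of $e$ given $Y_{1:s}$ almost surely has the integrable weak derivative $\partial_v\varrho=\varrho\,\mathbb E(\sigma\mid e,Y_{1:s})$. Applying Jensen's inequality for each coordinate vector $v$ gives $\mathbb E|\nabla\varrho(e)/\varrho(e)|^\nu\le C$. Since $\rho=\varrho(e)$, Proposition B.1 gives the claims for $\rho$.

For $\rho'$, let $v\in\mathbb R^k$ be a unit vector. Take the path from Part 2 through $SOv=BT^{-1}v$, and replace $x_j$ by zero for $j<t$. The result is still a path, because $x_t$ lies in the range of $B$. It satisfies the same bounds, and it has $x_{t-1}=0$ and $u_t=T^{-1}v$. Moving in this direction fixes $(X_{t-1},Y_{1:s})$ and translates $e'$ by $v$. The same argument applies in dimension $k\le d$. ∎

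### Theorem 4.1

*Proof.* Apply Proposition B.2 for each data sequence and then average over the data. For $\mathcal M^{(m)}$, the Markov property gives
$$\lambda_t(x_{0:t})=\frac{p(x_t\mid Y_{1:n})}{p(x_t\mid Y_{1:s(t)})}.$$
A draw from $\pi$, together with the data, has the law of $(X_{0:n},Y_{1:n})$. Under that law, $\lambda_t/N_\ast\in\mathcal T(a)$ by (6) and Proposition 3.4. Since $a>1$, for every $\tau>0$,
$$\mathbb P\Big(\sum_t\lambda_t>\tau\Big)\le\sum_t\mathbb E\min(1,\lambda_t/\tau)=\sum_t\int_0^1\mathbb P(\lambda_t>\tau x)\,\mathrm dx\le Cn\left(\frac{N_\ast}{\tau}\right)^{1/a}.\tag{10}$$

It remains to control $W_t=\gamma_t^N(1)/\gamma_t(1)$. Write $\zeta_t^i$ for the particle states at time $t$. For $t<n-m$,
$$\frac{W_{t+1}}{W_t}=\frac1N\sum_{i=1}^N\frac{p(Y_{t+m+1}\mid X_t=\zeta_t^i,\,Y_{t+1:t+m})}{p(Y_{t+m+1}\mid Y_{1:t+m})},$$
and the ratio equals one for later $t$. The particles up to time $t$ are generated from $Y_{1:t+m}$ and independent randomness. Given these particles and observations, $Y_{t+m+1}$ therefore has the density in the denominator, and the ratio has conditional mean one.

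Thus $W_t$ is a non-negative martingale under the joint law of the data and the algorithm, with $W_0=1$. Ville's inequality gives $\mathbb P(\max_tW_t>w)\le1/w$. Hence
$$\mathcal E\le C(n^aN_\ast/\tau)^{1/a}+2/w+2(w\tau/N)^{1/2}.$$
Put $\delta=(n^aN_\ast/N)^{1/(a+3)}$, and choose $\tau=N\delta^3$ and $w=1/\delta$. Each term is at most $C\delta$. ∎

### Theorem 5.2

*Proof.* For Part 1, Proposition B.3 and (6) give
$$\mathbb E\min(1,\hat Z/Z)\le N/\tau+C(\tau/\Delta_t)^{1/a}.$$
Choose $\tau=\Delta_t(N/\Delta_t)^{a/(a+1)}$.

For Part 2, let $s=t+m$ and condition on $Y_{1:s}$ and the points. The state $X_t$ then has density $p(\cdot\mid Y_{1:s})$. The event in question places $X_t$ in a union of ellipsoids of total volume at most $CNr^d\det S_{t,n}$. On $\{\rho_{t,s}\le x\}$ the density is at most $x/\det S_{t,s}$. By Proposition 3.5, the probability is at most
$$Cx\,r^dN/\Delta_t+Cx^{-\nu/d}.$$
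Choose $x=(r^dN/\Delta_t)^{-d/(\nu+d)}$. The final claim follows from $\Delta_0\asymp N_\ast$. ∎

### Corollaries 5.3 and 5.4

*Proof.* An accurate method has $\mathbb E\min(1,\hat Z/Z)\ge1/2$, so Theorem 5.2 gives the lower bound in (7). Theorem 4.1 gives the upper bound.

If the system is minimum phase and $m\ge m_0$, then $N_\ast=1$. In general, $\varepsilon^{\kappa_m}N_\ast\to|\det J_+|^{n-m}$ as $\varepsilon\to0$, and $\kappa_m>0$ exactly when $m<m_0$. This proves Corollary 5.3.

In the regime of Corollary 5.4, any polynomial in $n$ is $\varepsilon^{-o(1)}$, and $\operatorname{vol}(n)\asymp\varepsilon^{d_+}$ for small $\varepsilon$. By (7) and the remark after Definition 3.3,
$$N_{\min}=\varepsilon^{-\kappa_m+o(1)}\prod_{i=1}^{d_+}\left(1+|z_i|^{-m}/\varepsilon\right).$$
Take logarithms, noting that $\kappa_m=0$ for $m\ge d$. ∎

### Theorem 6.2

*Proof.* We show that the ratios $\lambda_t$ of Proposition B.2, evaluated at the true path, satisfy $\lambda_t/N_\ast\in\mathcal T(a')$. At time zero,
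$$\lambda_0=\frac{p(X_0\mid Y_{1:n})}{\chi_{0,m}(X_0)}\le C\Delta_0\,\rho_{0,n}(1+|e_{0,m}|)^{d+1},$$
which suffices by Proposition 3.5 and (2).

Let $t\ge1$ and $s=s(t)$, and let $\mu$ be the density of $X_{t-1}$ given $Y_{1:t-1}$. The measure $\hat\eta_{t-1}$ is the law of $X_{0:t-1}$ given $Y_{1:t-1}$, reweighted by $\psi_{t-1}=\chi_{t-1,s}$. By the Markov property,
$$\lambda_t=\frac{p(X_{t-1}\mid Y_{1:n})}{\psi_{t-1}(X_{t-1})}\cdot\frac{\int\mu\,\psi_{t-1}}{\mu(X_{t-1})}\cdot\frac{p(U_t\mid X_{t-1},Y_{1:n})}{\tilde q_t(X_{t-1},U_t)}.\tag{11}$$

Let $\tilde\mu$ be the convolution of $\mu$ with the density $x\mapsto\mathsf c_d(S_{t-1,s}^{-1}x)/\det S_{t-1,s}$. The inequality $\mathsf c_d(v+e)\le C(1+|e|)^{d+1}\mathsf c_d(v)$ gives
$$\int\mu\,\psi_{t-1}\le C(1+|e_{t-1,s}|)^{d+1}\tilde\mu(X_{t-1}).$$
The probability density $\tilde\mu$ depends only on $Y_{1:t-1}$. Hence $\Xi=\tilde\mu(X_{t-1})/\mu(X_{t-1})$ has mean at most one and is of class $\mathcal T(1)$. Substituting into (11),
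$$\lambda_t\le C\Delta'_t\,\Xi\,\rho_{t-1,n}\,\rho'_{t,n}\,(1+|e_{t-1,s}|)^{2d+2}(1+|e'_{t,s}|)^{k+1},$$
where
$$\Delta'_t=\frac{\det S_{t-1,s}\,\det T_{t,n}}{\det S_{t-1,n}\,\det T_{t,s}}.$$
By Proposition 3.5 and (2), the random factor is of class $\mathcal T\{1+(3d+2k+3)/\nu\}$, which is contained in $\mathcal T(a')$.

To bound $\Delta'_t$, note that $Y_{s+1:n}$ is independent of $(X_{t-1},U_t)$ given $(X_t,Y_{1:s})$. Therefore
$$\Delta_t\frac{\rho_{t,n}}{\rho_{t,s}}=\Lambda_t=\frac{p(X_{t-1},U_t\mid Y_{1:n})}{p(X_{t-1},U_t\mid Y_{1:s})}=\Delta'_t\,\frac{\rho_{t-1,n}\,\rho'_{t,n}}{\rho_{t-1,s}\,\rho'_{t,s}}.$$
By Proposition 3.5, all six densities lie in $[c,C]$ with positive probability. Both $\Delta_t$ and $\Delta'_t$ are deterministic, so $\Delta'_t\le C\Delta_t\le CN_\ast$.

It follows that (10) holds with $a'$ in place of $a$. Since $\mathbb EW_t=1$, a union bound gives $\mathbb P(\max_tW_t>w)\le(n+1)/w$. Put $\delta=(n^{a'+1}N_\ast/N)^{1/(a'+3)}$, and apply Proposition B.2 with $\tau=N\delta^3/n$ and $w=n/\delta$. After averaging over the data, each term is at most $C\delta$. ∎

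### Theorem 7.2

*Proof.* The first step is a rank argument of a kind familiar from non-linear system inversion (Grizzle, 1993). Regard $y_j=h(x_j)$ as a function of $(x_0,u_1,u_2,\dots)$. For finite collections of functions, let $\operatorname{rk}$ denote the almost-everywhere rank of their differentials, and put
$$\operatorname{rk}(\phi\mid\phi')=\operatorname{rk}(\phi,\phi')-\operatorname{rk}(\phi').$$
This quantity cannot increase when $\phi'$ is enlarged. The increments of $\alpha_j$ and $\beta_j$ are
$$\alpha'_j=\operatorname{rk}(y_j\mid y_{1:j-1}),\qquad\beta'_j=\operatorname{rk}(y_j\mid x_0,y_{1:j-1}).$$

The map $(x_0,u_1,u_2,\dots)\mapsto(x_1,u_2,\dots)$ is a submersion off a null set, so preimages of null sets are null. Consequently each $X_t$ has a density, and
$$\operatorname{rk}(y_{j+1}\mid y_{2:j})=\alpha'_j,\qquad\operatorname{rk}(y_{j+1}\mid x_0,u_1,y_{2:j})=\beta'_j.$$
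Since $y_1$ is a function of $(x_0,u_1)$, monotonicity gives
$$\beta'_j\le\beta'_{j+1}\le\alpha'_{j+1}\le\alpha'_j.$$
The integers $\alpha'_j-\beta'_j$ are thus non-negative and non-increasing. Their partial sums $\alpha_j-\beta_j$ are at most $d$, so they vanish for $j>d$, and
$$\kappa_m=\sum_{j>m}(\alpha'_j-\beta'_j).$$
If $\kappa_m>0$, each of the first $m$ increments $\alpha'_j-\beta'_j$ is at least one, and so $\kappa_m\le d-m$.

Now apply Proposition B.4, first unconditionally and then given $X_t$. For almost every value of $X_t$, the next $j$ outputs have maximal rank $\beta_j$ as functions of the inputs. Almost surely, with random constants that do not depend on $\varepsilon$,
$$p(Y_{1:j})\asymp\varepsilon^{\alpha_j-lj},\qquad p(Y_{t+1:t+j}\mid X_t)\asymp\varepsilon^{\beta_j-lj}.$$
For $t\le n-m$, Bayes' rule then gives
$$\Lambda_t=\frac{p(Y_{t+1:n}\mid X_t)\,p(Y_{1:t+m})}{p(Y_{t+1:t+m}\mid X_t)\,p(Y_{1:n})}\asymp\varepsilon^{-\iota_t},\qquad\iota_t=\sum_{j=m+1}^{n-t}(\alpha'_{j+t}-\beta'_j).$$
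We have $\iota_t\le\kappa_m$, with equality at $t=0$. For $t>n-m$ we have $\Lambda_t=1$. Hence $\varepsilon^{\kappa_m}\sum_t\Lambda_t$ and $(\varepsilon^{\kappa_m}\Lambda_0)^{-1}$ are both tight as $\varepsilon\to0$.

Take $\tau=(N\varepsilon^{-\kappa_m})^{1/2}$. Part 1 follows from Proposition B.2 with $w=(N/\tau)^{1/3}$, since the martingale argument for $W_t$ in the proof of Theorem 4.1 applies unchanged. Part 2 follows from Proposition B.3 with $t=0$. ∎

## B Supporting results

**Proposition B.1 (Height of a density).** Let $e$ be a random vector in $\mathbb R^j$, with conditional density $\varrho$ given some other random element. Suppose that $\varrho\in W^{1,1}(\mathbb R^j)$ almost surely, $\mathbb E|e|^\nu\le C$ and $\mathbb E|\nabla\varrho(e)/\varrho(e)|^\nu\le C$. Then $\varrho(e)\in\mathcal T(j/\nu)$ and $1/\varrho(e)\in\mathcal T(1+j/\nu)$.

*Proof.* The Gagliardo–Nirenberg inequality (Nirenberg, 1959) states that, for $\nu\ge1$ and $u\in W^{1,\nu}(\mathbb R^j)$,
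$$\int|u|^{\nu(1+\nu/j)}\le C\left(\int|u|^\nu\right)^{\nu/j}\int|\nabla u|^\nu.$$
Apply it to $u=(\varrho+\delta)^{1/\nu}-\delta^{1/\nu}$. This function satisfies $u^\nu\le\varrho$ and $|\nabla u|^\nu\le|\nabla\varrho/\varrho|^\nu\varrho$. Letting $\delta\to0$ and taking expectations gives
$$\mathbb E\,\varrho(e)^{\nu/j}=\mathbb E\int\varrho^{1+\nu/j}\le C.$$
The first claim follows by Markov's inequality.

For the second claim, split according to whether $|e|\le r$ to obtain
$$\mathbb P\{\varrho(e)\le1/x\}\le Cr^j/x+Cr^{-\nu}.$$
Choose $r=x^{1/(\nu+j)}$. ∎

**Proposition B.2 (Truncated error bound).** Fix a Feynman–Kac model. Let $\lambda_t$ be the density, with respect to $\eta_t$, of the marginal of $\hat\eta_n$ on $x_{0:t}$. Let $W_t=\gamma_t^N(1)/\gamma_t(1)$. For $0\le\varphi\le1$ and $\tau,w>0$,
$$\mathbb E\left|\frac{\hat\gamma_n^N(\varphi)}{\hat\gamma_n(1)}-\hat\eta_n(\varphi)\right|\le2\hat\eta_n\Big(\sum_{t=0}^n\lambda_t>\tau\Big)+2\,\mathbb P\Big(\max_{t\le n}W_t>w\Big)+2\left(\frac{w\tau}{N}\right)^{1/2},$$
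where $\mathbb P$ and $\mathbb E$ refer to the algorithm alone.

*Proof.* Let $\bar\varphi=\varphi\,1\{\sum_t\lambda_t\le\tau\}$. By unbiasedness, the error due to $\varphi-\bar\varphi$ is bounded by the first term.

Put $\varphi_t=\lambda_t\,\hat\eta_n(\bar\varphi\mid x_{0:t})$ and $R_t=W_t\,\eta_t^N(\varphi_t)$. By the facts in Section 2.2, $R_t$ is a martingale from $R_{-1}=\hat\eta_n(\bar\varphi)$ to $R_n=\hat\gamma_n^N(\bar\varphi)/\hat\gamma_n(1)$. The variable $W_t$ is determined by the particles before time $t$. Given those particles, the paths at time $t$ are independent and identically distributed. Therefore
$$\mathbb E\left[(R_t-R_{t-1})^21\{W_t\le w\}\right]\le\frac wN\,\mathbb E\{W_t\,\eta_t^N(\varphi_t^2)\}=\frac wN\,\eta_t(\varphi_t^2)\le\frac wN\,\hat\eta_n(\lambda_t\bar\varphi),$$
where the last step uses $0\le\bar\varphi\le1$.

Summing over $t$ shows that $\sum_t(R_t-R_{t-1})1\{W_t\le w\}$ has second moment at most $w\tau/N$. This sum equals $R_n-R_{-1}$ unless $\max_tW_t>w$. Finally,
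$$\mathbb E|R_n-R_{-1}|=2\,\mathbb E(R_{-1}-R_n)_+\qquad\text{and}\qquad(R_{-1}-R_n)_+\le1.$$
These facts give the remaining two terms. ∎

**Proposition B.3 (Too few atoms).** In either model (4) or (8), let $t\le n-m$ and $\Lambda_t=p(X_t\mid Y_{1:n})/p(X_t\mid Y_{1:t+m})$. Every $N$-particle method with look-ahead $m$ satisfies, for all $\tau>0$,
$$\mathbb E\min(1,\hat Z/Z)\le N/\tau+\mathbb P(\Lambda_t\le\tau).$$

*Proof.* Let $s=t+m$, write $\Gamma_t/p(Y_{1:s})=\sum_iw^i\delta_{x^i}$, and put
$$\ell(x)=\frac{p(Y_{s+1:n}\mid X_t=x,\,Y_{t+1:s})}{p(Y_{s+1:n}\mid Y_{1:s})}=\frac{p(x\mid Y_{1:n})}{p(x\mid Y_{1:s})}.$$
By Condition 3 of Definition 5.1 and Jensen's inequality,
$$\mathbb E\min(1,\hat Z/Z)\le\mathbb E\min\Big\{1,\sum_iw^i\ell(x^i)\Big\}\le\mathbb P\Big\{\max_i\ell(x^i)>\tau\Big\}+\mathbb E\sum_iw^i\ell(x^i)1\{\ell(x^i)\le\tau\}.$$
By Condition 1, each $\ell(x^i)$ has mean one given $(\Gamma_t,Y_{1:s})$. The first term is therefore at most $N/\tau$. By Condition 2, the second term equals
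$$\mathbb E\int p(x\mid Y_{1:n})\,1\{\ell(x)\le\tau\}\,\mathrm dx=\mathbb P(\Lambda_t\le\tau).$$
∎

**Proposition B.4 (Noisy analytic maps).** Let $\Phi:\mathbb R^j\to\mathbb R^{j'}$ be real-analytic with maximal rank $\alpha$. Let $U$ have a positive continuous density, and let $V$ be an independent standard Gaussian vector. Let $p_\varepsilon$ be the density of $\Phi(U)+\varepsilon V$. Then, almost surely,
$$\varepsilon^{j'-\alpha}\,p_\varepsilon\{\Phi(U)+\varepsilon V\}$$
is bounded above and away from zero over $\varepsilon\in(0,1]$.

*Proof.* Let $\mu$ be the law of $\Phi(U)$, and let $\mathsf B(y,r)$ denote a closed ball. The rank equals $\alpha$ on an open set of full measure. By the constant rank theorem, this set is covered by countably many bounded open sets $\Omega$ on which $\Phi$ is a coordinate projection of rank $\alpha$ in bi-Lipschitz charts.

Let $\mu_\Omega$ be the image under $\Phi$ of the law of $U$ restricted to $\Omega$. For $u\in\Omega$, the charts give $\mu_\Omega\{\mathsf B(\Phi(u),r)\}\asymp r^\alpha$ as $r\to0$. Since $\mu_\Omega\le\mu$, the differentiation theorem for Radon measures (Mattila, 1995, Theorem 2.12) gives
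$$\frac{\mu_\Omega\{\mathsf B(y,r)\}}{\mu\{\mathsf B(y,r)\}}\longrightarrow\frac{\mathrm d\mu_\Omega}{\mathrm d\mu}(y)\in(0,1]$$
for $\mu_\Omega$-almost every $y$. Hence, almost surely and with random constants, $\mu\{\mathsf B(\Phi(U),r)\}$ is at least $cr^\alpha$ for $r\le1$ and at most $Cr^\alpha$ for all $r>0$.

With $\phi$ the standard Gaussian density,
$$\varepsilon^{j'}p_\varepsilon\{\Phi(U)+\varepsilon V\}=\int\phi\left(V+\frac{\Phi(U)-y}{\varepsilon}\right)\mu(\mathrm dy).$$
Restricting the integral to $\mathsf B(\Phi(U),\varepsilon)$ gives the lower bound. Summing over the shells of radii $2^i\varepsilon$ and using the decay of $\phi$ gives the upper bound. ∎
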